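\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[algo2e,ruled]{algorithm2e}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}

\title{Learning with Unknown Drift without Independence:\\
A Sharp Threshold for Every Testable Measure of Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study learning with an unknown distribution drift when the distribution at each step may depend on all previous observations. With independent observations, a VC class can be learned whenever the drift is small in discrepancy, a distance that can be estimated from samples. We determine when a guarantee of this kind survives without independence. Suppose that the learner receives $b$ conditionally independent samples per step and that the VC dimension is $\nu\ge2$. If $b<\nu$, there is a class on which no algorithm beats random guessing. This holds with noise-free labels and an arbitrarily small drift in \emph{any} distance that has a distribution-free two-sample test, even a distance designed for that class. If $b\ge\nu$, every class is learnable. We give an algorithm that does not know the drift and has error $\tilde O(\min_r[r^{-1/\nu}+\Delta_r])$, where $\Delta_r$ bounds the discrepancy over the last $r$ steps. The exponent $1/\nu$, which replaces the usual $1/2$, cannot be improved by any algorithm or by any testable distance.
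\end{abstract}

\section{Introduction}

A learner whose data come from a changing environment needs some relation between the past and the present. The classical assumption is that consecutive distributions are within total variation distance $\Delta$ \citep{bartlett,helmbold}. For a class of VC dimension $\nu$, the optimal error is then of order $(\nu\Delta)^{1/3}$ \citep{barve,long}. However, total variation is sensitive to changes that are irrelevant to the class, and on a large domain it cannot be checked from samples \citep{batu}. For these reasons, later work replaced it with \emph{discrepancy}, which compares two distributions only on a family of functions derived from the class \citep{kifer,mansour,mohri}. \citet{mu} showed that the optimal error under discrepancy drift can be attained with one sample per step and no prior knowledge of the drift.

These results assume that the samples are independent. In markets, weather or user behavior, what happens today affects the distribution of tomorrow. The theory of discrepancy does extend to arbitrary dependence \citep{km}, but the VC dimension is then replaced by sequential complexities, whose worst-case bounds are vacuous even for thresholds. This leads to the following question. \emph{Can every VC class be learned from dependent data, if the drift is measured by a suitable distance that can be checked from samples?}

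There is much freedom in the choice of the distance. If the discrepancy of a class is too weak, one can add Boolean combinations of its members, or any other VC family. One can also use a kernel, a metric embedding, or statistics of several samples at once. A negative answer must rule out all these choices with a single class, fixed in advance.

We give such an answer, and we find exactly how much independence is needed to reverse it. Let the learner receive $b$ samples per step, independent given the past. For $b=1$ this is an arbitrary stochastic process. The threshold is at $b=\nu$.
\begin{itemize}
\item For $b<\nu$, there is a class that cannot be learned under any testable measure of drift. In particular, with one sample per step, this happens already in VC dimension $2$.
\item For $b\ge\nu$, the standard discrepancies suffice for every class, and the algorithm does not need to know the drift. The statistical error over $r$ steps is $r^{-1/\nu}$ up to a logarithm, and no testable measure of drift gives a better exponent.
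\end{itemize}
Testability is what makes the problem hard. Under total variation drift, a short coupling argument recovers the rate for independent data with one sample per step.

\section{Preliminary}

Let $\mathcal Z=\mathcal X\times\{0,1\}$. We take $\mathcal X$ countable to avoid questions of measurability. For a classifier $h$, let $L_h(x,y)=\mathbf 1\{h(x)\ne y\}$. For distributions $P,Q$ on $\mathcal Z$ and a family of functions $\cF$, we write
\[
P(f)=\Exp_{Z\sim P}f(Z),\qquad \|P-Q\|_\cF=\sup_{f\in\cF}|P(f)-Q(f)| .
\]
We also write $P(h\ne h')$ for the probability that $h$ and $h'$ disagree on an instance drawn from $P$.

\subsection{Dependent Samples}

A \emph{process with batch size $b$} is specified by distributions $P_1,\dots,P_{T+1}$ on $\mathcal Z$, where $P_t$ is an arbitrary function of the previous batches $Z_1,\dots,Z_{t-1}$. Given those batches, $Z_t$ consists of $b$ independent draws from $P_t$. An algorithm observes $Z_1,\dots,Z_T$ and outputs a classifier $\hat h$. Its excess error with respect to a class $\cH$ is
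\[
\cE(\hat h)=P_{T+1}(L_{\hat h})-\inf_{h\in\cH}P_{T+1}(L_h).
\]
The process is \emph{noise-free} if a single $h^*\in\cH$ satisfies $P_t(L_{h^*})=0$ for all $t$. Our lower bounds allow the algorithm to be randomized and to output classifiers outside $\cH$.

\subsection{Quantifying the Drift}

A \emph{drift measure} is any function $\rho$ that maps an ordered pair of distributions on $\mathcal Z$ to $[0,\infty]$. We require neither symmetry nor the triangle inequality. The numbers $\Delta_1\le\dots\le\Delta_T$ \emph{bound the $\rho$-drift} of a process if, almost surely,
\[
\max_{T-r<t\le T}\rho(P_{T+1},P_t)\le\Delta_r\qquad\text{for all }r\le T .
\]

\begin{definition}[Testability]
A drift measure $\rho$ is \emph{testable} if for every $\Delta>0$ there are an integer $m$ and a randomized test with the following property. For all $P$ and $Q$, given $m$ independent samples from each, the test rejects with probability at most $1/3$ if $P=Q$, and with probability at least $2/3$ if $\rho(P,Q)>\Delta$.
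\end{definition}

There is no restriction on the size of $m$ or on the running time of the test. If $\cF$ has distribution-free uniform convergence at any rate, then $\|P-Q\|_\cF$ is testable by comparing the two empirical distributions. This covers every VC family, the maximum mean discrepancy of every bounded kernel, and the $1$-Wasserstein distance after any embedding into a compact metric space. The definition also covers non-linear measures, such as the discrepancy between $P\times P$ and $Q\times Q$ on a VC family of functions of pairs. Total variation on an infinite domain is not testable.

Our algorithm uses the following measure, which combines the discrepancies of \citet{mohri} and \citet{bendavid}:
\[
\rho_\cH(P,Q)=\max\Big\{\sup_{h\in\cH}|P(L_h)-Q(L_h)|,\ \sup_{h,h'\in\cH}|P(h\ne h')-Q(h\ne h')|\Big\}.
\]
It satisfies the triangle inequality and $\rho_\cH\le\TV$, and it is testable when $\cH$ has finite VC dimension.

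\section{Main Result}

Our first theorem covers the case of fewer samples per step than the VC dimension.

\begin{theorem}\label{thm:impossible}
For every $\nu\ge2$, there is a class $\cH_\nu$ of VC dimension at most $\nu$ with the following property. Let $b<\nu$, let $\rho$ be any testable drift measure, and let $T\ge1$ and $\Delta,\varepsilon>0$. For every algorithm, there is a noise-free process with batch size $b$ such that $\rho(P_s,P_t)\le\Delta$ almost surely for all $s,t\le T+1$, and
\[
\Exp\,\cE(\hat h)\ge\frac12-\varepsilon .
\]
\end{theorem}

The order of the quantifiers is the point of this statement. The class is fixed first, and $\rho$, $T$, $\Delta$ and the algorithm may all be chosen for it. For $b=1$ and $\nu=2$, the theorem shows that independence cannot be removed from the guarantee of \citet{mu}, no matter which learnable family is used to define the discrepancy. The next theorem shows that the obstruction disappears as soon as $b=\nu$.

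\begin{theorem}\label{thm:upper}
Let $b\ge\nu\ge2$, let $\cH$ have VC dimension at most $\nu$, and let $\delta\in(0,1)$. Consider any process with batch size $b$ whose $\rho_\cH$-drift is bounded by $\Delta_1,\dots,\Delta_T$. Without access to these bounds, Algorithm~\ref{algo} outputs $\hat h\in\cH$ such that, with probability at least $1-\delta$,
\[
\cE(\hat h)=O\left(\min_{r\le T}\left[\left(\frac{\ln(2r/\delta)}{r}\right)^{1/\nu}+\Delta_r\right]\right),
\]
where the hidden constant depends only on $\nu$.
\end{theorem}

The same proof applies to $\nu=b=1$, with exponent $1/2$. For larger $\nu$, the exponent $1/\nu$ may look like an artifact of the analysis. It is in fact optimal, and a stronger testable measure does not improve it.

\begin{theorem}\label{thm:lower}
Let $b\ge\nu\ge2$, consider the class $\cH_\nu$ of Theorem~\ref{thm:impossible}, and let $\rho$ be any testable drift measure. Fix $T\ge1$ and an algorithm.
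\begin{enumerate}
\item[(a)] For every $\Delta>0$, there is a noise-free process with batch size $b$ such that $\rho(P_s,P_t)\le\Delta$ almost surely for all $s,t$, and $\Exp\,\cE(\hat h)\ge(T+1)^{-1/\nu}/(8b)$.
\item[(b)] If $\rho\le\TV$, then for every sequence $0<\Delta_1\le\dots\le\Delta_T$ there is a noise-free process with batch size $b$ whose $\rho$-drift is bounded by this sequence, and
\[
\Exp\,\cE(\hat h)\ge\frac1{32b}\min\Big\{1,\ \min_{r\le T}\big[r^{-1/\nu}+\Delta_r\big]\Big\}.
\]
\end{enumerate}
\end{theorem}

For fixed $b\ge\nu$, Theorems~\ref{thm:upper} and~\ref{thm:lower}(b) match up to a logarithmic factor for every positive sequence of bounds. As an example, take $\Delta_r=r\Delta$ and $T$ large. The optimal error over classes of VC dimension $\nu$ is $\tilde\Theta(\Delta^{1/(\nu+1)})$, whereas it is $\Theta(\Delta^{1/3})$ for independent data.

\section{Algorithm}

The proofs of all propositions are given in Appendix~\ref{app}. We first explain the idea. A classifier fixed in advance can be evaluated on dependent data by martingale concentration. Hence, it is enough to use one block of data to find a short list that contains a good classifier, and to select from this list on the next block. Our list has one classifier for each labeling of the first block.

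For this to work, every classifier that agrees with a good classifier $h^*$ on the block must be close to $h^*$. The far classifiers can be covered by few small balls, and the center of each ball is soon contradicted by the data. The difficulty is that the process can steer its samples towards the rare points where \emph{some} member of the ball agrees with $h^*$. The following proposition shows that $\nu$ independent points have a fixed chance of eliminating the whole ball. Let $\gamma=2^{-\nu-1}/(\nu+1)$.

\begin{proposition}\label{prop:kill}
Let $\cH$ have VC dimension at most $\nu$, let $h^*\in\cH$, and let $\mu$ be a distribution on $\mathcal X$. Let $\mathcal B\subseteq\cH$ satisfy $\mu(g=h^*)\le\gamma$ for all $g\in\mathcal B$. Draw $\nu$ independent points from $\mu$. With probability at least $1/(2\nu+2)$, no $g\in\mathcal B$ agrees with $h^*$ on all of them.
\end{proposition}

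We apply it when $\nu$ points of a batch fall in the region where the center of a ball disagrees with $h^*$. For a region of mass $\varepsilon$, this has probability $\varepsilon^\nu$, which is the source of the exponent $1/\nu$.

\begin{proposition}\label{prop:block}
There is a constant $A_\nu$ with the following property. Let $\cH$ have VC dimension at most $\nu\le b$, and fix $h^*\in\cH$ and $\delta\in(0,1)$. Suppose that $\rho_\cH(P_t,P_1)\le D$ almost surely for all $t\le r$. With probability at least $1-\delta$, every $g\in\cH$ that agrees with $h^*$ on the first $\nu$ instances of each of $Z_1,\dots,Z_r$ satisfies
\[
P_1(g\ne h^*)\le A_\nu\left[D+\left(\frac{\ln(2r/\delta)}{r}\right)^{1/\nu}\right].
\]
\end{proposition}

It remains to adapt to the drift. Let $r_i=2^i$, and let $I$ be the largest integer with $2^{I+1}-1\le T$. For $0\le i\le I$, let
\[
B_i=\{T-2^{i+1}+2,\dots,T-2^i+1\},\qquad S_i=C_\nu\left(\frac{\ln(4r_i/\delta)}{r_i}\right)^{1/\nu},
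\]
where $C_\nu$ is a sufficiently large constant. The block $B_i$ has $r_i$ steps, and the blocks occur in the order $B_I,\dots,B_0$. For $i<I$, let $\cL_i\subseteq\cH$ contain one classifier for each labeling that $\cH$ induces on the first $\nu$ instances of the batches in $B_{i+1}$. Let $\hat R_i(h)$ be the average loss of $h$ on the first example of each batch in $B_i$. The algorithm keeps a current classifier, and replaces it only when a more recent block shows a significant improvement.

\begin{algorithm2e}[h]
\caption{Adaptive Learning under Dependent Drift}\label{algo}
$\hat h\gets$ a fixed member of $\cH$\;
\For{$i=I-1,\dots,0$}{
  $g_i\gets\argmin_{g\in\cL_i}\hat R_i(g)$\;
  \lIf{$\hat R_i(\hat h)>\hat R_i(g_i)+4S_i$}{$\hat h\gets g_i$}
}
\Return $\hat h$
\end{algorithm2e}

Let $D_i=\Delta_{2^{i+2}-1}$. This number bounds $\rho_\cH(P_{T+1},P_t)$ for all $t\in B_{i+1}\cup B_i$.

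\begin{proposition}\label{prop:event}
With probability at least $1-\delta$, the following hold for all $i<I$.
\begin{enumerate}
\item[(1)] Some $g\in\cL_i$ has $\cE(g)\le2S_i+(2A_\nu+2)D_i$.
\item[(2)] If $h\in\cL_i$, or $h$ is the current classifier at the start of iteration $i$, then $|\hat R_i(h)-P_{T+1}(L_h)|\le S_i+D_i$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Assume the event of Proposition~\ref{prop:event}, and let $K=2A_\nu+10$. By (1) and (2), we have $\cE(g_i)\le4S_i+(2A_\nu+4)D_i$. If iteration $i$ keeps the current classifier, its excess error is at most $\cE(g_i)+6S_i+2D_i$. In either case, $\cE(\hat h)\le K(S_i+D_i)$ at the end of iteration $i$.

Consider a later iteration $j<i$ that replaces $\hat h$. If $D_j\le S_j$, then by (2) the error decreases by at least $4S_j-2(S_j+D_j)\ge0$. If $D_j>S_j$, then the new classifier has excess error at most $K(S_j+D_j)\le2KD_i$. Therefore, the output satisfies $\cE(\hat h)\le2K(S_i+D_i)$ for every $i<I$.

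Given $3\le r\le T$, take the largest $i$ with $2^{i+2}-1\le r$. Then $i<I$, $r/8<r_i\le r$ and $D_i\le\Delta_r$, which gives the bound for this $r$. For $r\le2$, the bound follows from $\cE(\hat h)\le1$.
\end{proof}

\section{Lower Bounds for Every Testable Measure}

Fix $\nu\ge2$, and let $k=\nu-1$. Our process walks down a tree. Each node offers $M$ \emph{items}, and the example attached to an item reveals all of the target except the bits stored at or below that item. Any $k$ items of a node have a common subtree below them. The process continues in that subtree, so the next label always depends on a bit that has not been revealed.

If the examples displayed their items, a test could tell two nodes apart at once. We therefore give the items random \emph{names}, under two competing requirements. All sequences of unrelated items must look alike, so that no test detects the drift. Any two related items must identify the entire naming, so that the VC dimension stays small. The next proposition meets both.

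\subsection{Naming the Vertices of a Graph}

Let $G=(V,E)$ be a finite graph. A \emph{naming system} consists of a finite probability space $\Omega$ and, for each $\omega\in\Omega$, an injective map $a_\omega$ from $V$ to a finite set of names. For $uu'\in E$, we call $\{a_\omega(u),a_\omega(u')\}$ a \emph{link}, and we call $\omega$ its \emph{owner}. A sequence of vertices is \emph{independent} if its entries are distinct and pairwise non-adjacent.

\begin{proposition}\label{prop:names}
For every finite graph and every $\eta>0$, there is a naming system such that:
\begin{enumerate}
\item[(i)] If a link owned by $\omega$ is contained in $a_{\omega'}(V)$, then $\omega'=\omega$.
\item[(ii)] If three names are pairwise linked, then the three links have the same owner.
\item[(iii)] For any independent sequences $\mathbf u,\mathbf u'$ of the same length, the distributions of $a_\omega(\mathbf u)$ and $a_\omega(\mathbf u')$ under a random $\omega$ are within total variation distance $\eta$.
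\end{enumerate}
\end{proposition}

\subsection{The Class}

Fix $T\ge1$ and $M>k$. A \emph{node} is a sequence $v=(J_1,\dots,J_t)$, where $0\le t\le T$ and each $J_s$ is a subset of $[M]=\{1,\dots,M\}$ of size at most $k$. The number $n_M$ of nodes is at most $(M+1)^{k(T+1)}$. An \emph{item} is a pair $(v,j)$ with $j\in[M]$, and its \emph{depth} is the length of $v$. Let $V$ be the set of items. We define a strict partial order on $V$ by
\[
(v,j)\prec(v',j')\iff v'\text{ begins with }(v,J)\text{ for some }J\ni j .
\]
For every item $u$, the set $\{u':u'\preceq u\}$ has at most $k$ items of each depth, and any two of its items of different depths are comparable.

We apply Proposition~\ref{prop:names} to the graph that joins comparable items, with $\eta=1/(Mn_M^2)$. Let $\mathcal K=\Omega\times V$. A target is a vector $\theta\in\mathbb F_2^{\mathcal K}$. For each name $a$, let
\begin{align*}
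E_a&=\{(\omega,u):a_\omega(u)=a\},\qquad \beta_a(\theta)=\sum_{c\in E_a}\theta_c\pmod2,\\
K_a&=\{(\omega,u):a_\omega(u')=a\text{ for some }u'\preceq u\}.
\end{align*}
Thus $E_a\subseteq K_a$. An instance is a pair $(a,y)$ with $y\in\mathbb F_2^{\mathcal K\setminus K_a}$. We define
\[
h_\theta(a,y)=1\iff\theta|_{\mathcal K\setminus K_a}=y\ \text{ and }\ \beta_a(\theta)=1 .
\]
The example attached to the name $a$ is
\[
z_\theta(a)=\big((a,\theta|_{\mathcal K\setminus K_a}),\ \beta_a(\theta)\big),
\]
and $h_\theta$ classifies it correctly.

This defines a finite class for each pair $(T,M)$. We let $\cH_\nu$ be the union of these classes on disjoint domains, where each classifier is $0$ outside its own domain. We add one more instance $x_0$ on which all classifiers are $0$, and we set $z_0=(x_0,0)$.

\begin{proposition}\label{prop:vc}
The class $\cH_\nu$ has VC dimension at most $\nu$.
\end{proposition}

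Given $(\omega,\theta)$ and a node $v$, let $Q_v$ be the uniform distribution on the $M$ examples $z_\theta(a_\omega(v,j))$, $j\in[M]$. Distinct nodes give distributions with disjoint supports. Nevertheless, they are all close in every testable measure.

\begin{proposition}\label{prop:close}
Fix a testable drift measure $\rho$, $\Delta>0$ and $T$. Draw $\omega$ from $\Omega$, and independently draw $\theta$ uniformly. The probability that $\rho(Q_v,Q_{v'})\le\Delta$ for all nodes $v,v'$ tends to $1$ as $M\to\infty$.
\end{proposition}

\subsection{The Process}

Let $\delta_{z_0}$ be the point mass at $z_0$. We use the convention $\binom b\nu=0$ for $b<\nu$.

\begin{lemma}\label{lem:process}
Let $\rho$ be testable, and let $0\le\tilde r\le T$, $p\in(0,1]$ and $\Delta,\varepsilon>0$. For every $b$ and every algorithm, there is a noise-free process for $\cH_\nu$ with batch size $b$ such that:
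\begin{itemize}
\item $P_t=\delta_{z_0}$ for $t\le T-\tilde r$;
\item $\rho(P_s,P_t)\le\Delta$ and $\TV(P_t,\delta_{z_0})=p$ for all $s,t>T-\tilde r$;
\item $\Exp\,\cE(\hat h)\ge\frac p2\big(1-\tilde r\binom b\nu p^\nu\big)-\varepsilon$.
\end{itemize}
\end{lemma}

\begin{proof}
For each $(\omega,\theta)$, we define a process that starts at the empty node. Let $p_t=p$ for $t>T-\tilde r$, and $p_t=0$ otherwise. If the process is at node $v$ at time $t$, then
\[
P_t=(1-p_t)\delta_{z_0}+p_tQ_v .
\]
For $t\le T$, let $J$ be the set of indices $j$ such that the example of $(v,j)$ appears in the batch. The process moves to $(v,J)$ if $|J|\le k$. Otherwise, we say that the batch \emph{overflows}, and the process moves to $(v,\emptyset)$. Since $a_\omega$ is injective, the current node is a function of the previous batches. The process is noise-free, with target $h_\theta$.

The measure $\rho_p(P,Q)=\rho\big((1-p)\delta_{z_0}+pP,\ (1-p)\delta_{z_0}+pQ\big)$ is testable: replace each sample by $z_0$ with probability $1-p$, and run the test for $\rho$. Call $(\omega,\theta)$ \emph{good} if $\rho_p(Q_v,Q_{v'})\le\Delta$ for all $v,v'$. A good pair satisfies the first two claims. By Proposition~\ref{prop:close}, we can choose $M$ so that a random pair fails to be good with probability at most $\min\{\varepsilon,1/2\}$.

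We now bound the error averaged over a random pair $(\omega,\theta)$. Draw a test example $(X,Y)$ from $P_{T+1}$. The draws of items, and hence the walk, can be generated independently of $(\omega,\theta)$. A batch overflows only if at least $\nu$ of its examples differ from $z_0$. Therefore, with probability at least $p\big(1-\tilde r\binom b\nu p^\nu\big)$, no batch overflows and the test example comes from an item $u$.

Condition on $\omega$ and on any such outcome of the draws, so that $\theta$ is still uniform. Every item $u'$ in the training data satisfies $u'\prec u$. Hence, the coordinate $(\omega,u)$ lies in $K_a\setminus E_a$ for $a=a_\omega(u')$, and it lies in $E_a\subseteq K_a$ for $a=a_\omega(u)$. Flipping the bit $\theta_{(\omega,u)}$ thus leaves the training data and $X$ unchanged, and it flips $Y$. So the algorithm errs with conditional probability $1/2$.

The average error is therefore at least $\frac p2\big(1-\tilde r\binom b\nu p^\nu\big)$. The pairs that are not good contribute at most $\varepsilon$ to this average, so some good pair satisfies the third claim.
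\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:impossible}]
Use Proposition~\ref{prop:vc}, and apply Lemma~\ref{lem:process} with $p=1$ and $\tilde r=T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We apply Lemma~\ref{lem:process} with $p=(\tilde r+1)^{-1/\nu}/b$ and $\varepsilon=p/8$. Since $\tilde r\binom b\nu p^\nu\le\tilde r(bp)^\nu/\nu!\le1/2$, we obtain $\Exp\,\cE(\hat h)\ge p/8$. Part (a) follows by taking $\tilde r=T$.

For part (b), take $\Delta=\Delta_1$. Let $\tilde r$ be the largest $r\le T$ with $\Delta_r<r^{-1/\nu}$, or $\tilde r=0$ if there is none. For $t>T-\tilde r$, we have $\rho(P_{T+1},P_t)\le\Delta_1$. For $t\le T-\tilde r$, the maximality of $\tilde r$ gives
\[
\rho(P_{T+1},P_t)\le\TV(P_{T+1},\delta_{z_0})=p\le(\tilde r+1)^{-1/\nu}\le\Delta_{\tilde r+1}.
\]
Hence, the given sequence bounds the $\rho$-drift. If $\tilde r=0$, then $bp=1$. Otherwise, $\min_r[r^{-1/\nu}+\Delta_r]\le2\tilde r^{-1/\nu}\le4bp$. In both cases, $p/8$ is at least the stated bound.
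\end{proof}

\section{Drift in Total Variation}

We show that testability cannot be dropped from the lower bounds. Under total variation drift, the algorithm of \citet{mu} tolerates arbitrary dependence. This follows from a standard coupling, and we include it for comparison.

Let $b=1$, let $\cH$ have VC dimension at most $\nu$, and let $\cF=\{L_h:h\in\cH\}$. Let $\mathbb P^r$ be the empirical distribution of the last $r$ samples, and let $\bar S_i=C\sqrt{(\nu+\ln((i+2)/\delta))/r_i}$ for a large absolute constant $C$. Starting from $i=0$, their algorithm increases $i$ while $r_{i+1}\le T$ and $\|\mathbb P^{r_i}-\mathbb P^{r_{i+1}}\|_\cF\le4\bar S_i$. Let $\hat r$ be the final value of $r_i$, and let $\hat h$ minimize the empirical loss on the last $\hat r$ samples.

\begin{proposition}\label{prop:tv}
If $\Delta_1,\dots,\Delta_T$ bound the $\TV$-drift, then with probability at least $1-\delta$,
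\[
\cE(\hat h)\le2\|P_{T+1}-\mathbb P^{\hat r}\|_\cF=O\left(\min_{r\le T}\left[\sqrt{\frac{\nu+\ln(\ln(r+2)/\delta)}{r}}+\Delta_r\right]\right).
\]
\end{proposition}

With one sample per step, a general theory of drift can thus have any two of the following three features: arbitrary dependence, guarantees for all VC classes, and a testable measure of drift. Proposition~\ref{prop:tv} has the first two, \citet{mu} have the last two, and \citet{km} have the first and the last. By Theorem~\ref{thm:impossible}, no theory has all three.

\section{Related Work}

\citet{hy} allow dependence by combining a drift of the marginal distributions with a mixing condition. \citet{km} remove mixing, and they measure the discrepancy between conditional distributions as we do. Their bounds depend on sequential covering numbers. \citet{dt} show that learning under arbitrary processes, with no bound on the drift, is equivalent to online learning. Several samples per step were used by \citet{mohri} and \citet{awasthi} to estimate the discrepancy for independent data.

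\citet{bk} and \citet{bsr} study adaptive adversaries that choose distributions from a fixed family, and they characterize the families that permit online learning. In our setting, the family is a ball with an unknown center, and its shape may be designed for the class. We are not aware of an earlier lower bound that holds for all testable measures at once, or of an earlier threshold on the batch size.

Several of our tools are borrowed. Selecting from an empirical cover on fresh data goes back to \citet{buescher}, and it is the basis of the reduction of \citet{hopkins}. Our comparison of dyadic windows follows \citet{lepski} and \citet{mu}; see \citet{han} for model selection under drift. The unpredictable labels come from a mistake tree in the sense of \citet{littlestone}. The proof of Proposition~\ref{prop:names} follows the partite construction of \citet{nr} from Ramsey theory. That construction guarantees one homogeneous copy of a graph, whereas we need a statement about a random copy. We obtain it by replacing the Hales--Jewett theorem with the device of hiding a sample among independent decoys, as in the convex-split lemma of \citet{anshu}.

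\section{Conclusion, Limitations and Future Directions}

We determined how much independence is needed to learn all classes of a given VC dimension under a drift that can be checked from samples. It is necessary and sufficient to have $\nu$ conditionally independent samples per step. In that case, one can adapt to an unknown drift, and the optimal statistical error over $r$ steps is $r^{-1/\nu}$ up to a logarithm.

Our lower bounds concern the worst class of a given VC dimension. That class is artificial, its finite pieces are very large, and specific classes may be much easier. We do not characterize the classes that can be learned with $b=1$ under some testable measure. In the upper bound, the constants grow exponentially with $\nu$, the algorithm enumerates labelings, and the bounds on the drift must hold almost surely. We also leave open the logarithmic gap between Theorems~\ref{thm:upper} and~\ref{thm:lower}, and the exact dependence of the error on $b$.

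\appendix
\section{Deferred Proofs}\label{app}

\subsection{Upper Bounds}

\begin{proof}[Proof of Proposition~\ref{prop:kill}]
We may assume that $\mathcal B$ is non-empty. Let $q$ be the probability in the statement, and draw $X_0,\dots,X_\nu$ independently from $\mu$. For each proper subset $A$ of $\{0,\dots,\nu\}$, choose a classifier $g_A\in\mathcal B$ that agrees with $h^*$ on $(X_i)_{i\in A}$, if there is one. We make this choice as a function of $(X_i)_{i\in A}$ only.

With probability at least $1-(\nu+1)q$, the classifier $g_A$ exists for every $A$ of size $\nu$, and hence for every proper subset $A$. For $i\notin A$, the point $X_i$ is independent of the choice of $g_A$. So the probability that $g_A$ exists and agrees with $h^*$ at $X_i$ is at most $\gamma$. There are $(\nu+1)2^\nu$ pairs $(A,i)$ with $i\notin A$. Thus, with probability at least
\[
1-(\nu+1)q-(\nu+1)2^\nu\gamma=\tfrac12-(\nu+1)q,
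\]
every $g_A$ exists and agrees with $h^*$ exactly at the indices in $A$. Together with $h^*$, these classifiers would realize all $2^{\nu+1}$ labelings of $X_0,\dots,X_\nu$. This is impossible, so $q\ge1/(2\nu+2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:block}]
Let $\varepsilon$ be the bound in the statement. We may assume that $\varepsilon<1$. We take $A_\nu\ge4/\gamma$, so that $D\le\gamma\varepsilon/4$ and $\varepsilon\ge1/r$.

Consider the pseudometric $P_1(g\ne g')$ on $\cH$. By \citet{haussler}, an $\alpha$-separated subset of $\cH$ has at most $e(\nu+1)(2e/\alpha)^\nu$ members. Hence, the set $\{g\in\cH:P_1(g\ne h^*)>\varepsilon\}$ is covered by $N$ balls of radius $\gamma\varepsilon/4$ with centers in this set, where
\[
\ln N\le\ln\big(e(\nu+1)(8er/\gamma)^\nu\big)\le A'_\nu\ln(2r).
\]
The constant $A'_\nu$ does not depend on our choice of $A_\nu$.

Fix a ball $\mathcal B$ with center $h$, and let $W=\{x:h(x)\ne h^*(x)\}$. Condition on the batches before time $t$. Under $P_t$, the set $W$ has mass at least $\varepsilon-D\ge\varepsilon/2$, and every $g\in\mathcal B$ satisfies $P_t(g\ne h)\le\gamma\varepsilon/4+D\le\gamma\varepsilon/2$. On $W$, agreeing with $h^*$ is the same as disagreeing with $h$. So, if $\mu$ is the distribution of the instance conditioned on $W$, then $\mu(g=h^*)\le\gamma$ for all $g\in\mathcal B$.

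The first $\nu$ instances of $Z_t$ all lie in $W$ with probability at least $(\varepsilon/2)^\nu$. Given this event, they are independent draws from $\mu$. By Proposition~\ref{prop:kill}, step $t$ eliminates all of $\mathcal B$ with conditional probability at least $(\varepsilon/2)^\nu/(2\nu+2)$. The probability that some ball is not eliminated in $r$ steps is therefore at most
\[
N\exp\left(-\frac{r(\varepsilon/2)^\nu}{2\nu+2}\right)\le\exp\left(A'_\nu\ln(2r)-\frac{(A_\nu/2)^\nu}{2\nu+2}\ln\frac{2r}\delta\right).
\]
This is at most $\delta$ when $A_\nu$ is large enough.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:event}]
Let $\delta_i=\delta/(4r_i)$. Since $\sum_i2\delta_i\le\delta$, it is enough to show that each claim fails for a given $i$ with probability at most $\delta_i$.

For (1), condition on the batches before $B_{i+1}$. This fixes the first distribution $Q$ of that block. By the triangle inequality, $\rho_\cH(P_t,Q)\le2D_i$ almost surely for $t\in B_{i+1}$. Choose $h^*\in\cH$ with $Q(L_{h^*})\le\inf_hQ(L_h)+S_i$. Let $g\in\cL_i$ be the classifier that induces the same labeling as $h^*$. We apply Proposition~\ref{prop:block} with $2r_i$ steps and confidence parameter $\delta_i$, and we use $\ln(4r_i/\delta_i)\le2\ln(4r_i/\delta)$. If $C_\nu\ge A_\nu$, this gives $Q(g\ne h^*)\le2A_\nu D_i+S_i$. So the excess error of $g$ under $Q$ is at most $2S_i+2A_\nu D_i$. Passing from $Q$ to $P_{T+1}$ adds at most $2D_i$.

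For (2), condition on the batches before $B_i$. This fixes $\cL_i$ and the current classifier. By Sauer's lemma, $|\cL_i|\le(2\nu r_i+1)^\nu$. By the Azuma--Hoeffding inequality and a union bound, with probability at least $1-\delta_i$ all these classifiers satisfy
\[
\Big|\hat R_i(h)-\frac1{r_i}\sum_{t\in B_i}P_t(L_h)\Big|\le\min\left\{1,\ C'_\nu\sqrt{\frac{\ln(4r_i/\delta)}{r_i}}\right\},
\]
for a constant $C'_\nu\ge1$. Since $\nu\ge2$, the right-hand side is at most $S_i$ if $C_\nu\ge C'_\nu$. Finally, $|P_t(L_h)-P_{T+1}(L_h)|\le D_i$ for $t\in B_i$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tv}]
Fix $r$ and condition on $Z_1,\dots,Z_{T-r}$, which fixes $Q=P_{T-r+1}$. At each later step, draw $(Z_t,Z'_t)$ from a maximal coupling of $P_t$ and $Q$. The variables $Z'_t$ are independent with distribution $Q$, and $Z_t\ne Z'_t$ has conditional probability at most $2\Delta_r$. We apply the uniform convergence bound for VC classes to the $Z'_t$, and the Azuma--Hoeffding inequality to the number of mismatches. Since $\TV(Q,P_{T+1})\le\Delta_r$, a union bound with weights $\delta/(i+2)^2$ shows that, with probability at least $1-\delta$,
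\[
\|P_{T+1}-\mathbb P^{r_i}\|_\cF\le\bar S_i+3\Delta_{r_i}\qquad\text{whenever }r_i\le T .
\]
Let $\hat r=r_j$, and fix $i$ with $r_i\le T$. If $i\le j$, then the comparisons at $i,\dots,j-1$ succeeded. Hence,
\[
\|P_{T+1}-\mathbb P^{\hat r}\|_\cF\le\bar S_i+3\Delta_{r_i}+4\sum_{l\ge i}\bar S_l=O(\bar S_i+\Delta_{r_i}).
\]
If $i>j$, then the comparison at $j$ failed, so $4\bar S_j<2\bar S_j+6\Delta_{r_i}$. In this case, $\|P_{T+1}-\mathbb P^{\hat r}\|_\cF\le\bar S_j+3\Delta_{r_j}\le6\Delta_{r_i}$. The bound follows by rounding $r$ down to a power of two. The first inequality of the statement is the usual bound for an empirical risk minimizer.
\end{proof}

\subsection{Lower Bounds}

\begin{proof}[Proof of Proposition~\ref{prop:names}]
We start from a system that satisfies (i) and (ii), and we modify it in stages until it also satisfies (iii).

\textbf{Colors.} Give each vertex exactly $|V|$ tokens. It shares one token with each neighbor, and its remaining tokens, at least one, are private. Let $N$ be the total number of tokens, and let $\pi$ be a uniformly random bijection from the tokens to $[N]$. The \emph{color} $c(u)\subseteq[N]$ is the image of the tokens of $u$. Distinct vertices have distinct colors, and their colors intersect if and only if they are adjacent. For an independent sequence $\mathbf u$ of length $s$, the sequence $c(\mathbf u)$ is uniform among the sequences of $s$ pairwise disjoint subsets of $[N]$ of size $|V|$. In particular, its distribution depends only on $s$.

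In the initial system, $\omega=\pi$ and the name of $u$ is $(c(u),\pi)$. Properties (i) and (ii) hold because every name displays $\omega$. In all later systems, $\omega$ contains $\pi$, and the name of $u$ displays the color $c(u)$.

\textbf{One stage.} There is one stage for each set $e$ of colors that equals $c(V')$ for some $\pi$ and some non-empty independent set $V'$. We process these finitely many sets in any order. The colors in such a set $e$ are pairwise disjoint.

Consider the current system. On the event $e\subseteq c(V)$, let $Y=(Y_\kappa)_{\kappa\in e}$, where $Y_\kappa$ is the name of the vertex of color $\kappa$. Let $\mu$ be the distribution of $Y$ conditioned on this event. Let $n=\lceil N!/\eta^2\rceil$. Independently of $\omega$, draw a \emph{seed}
\[
\sigma=\big(i,(y^l)_{l\in[n]\setminus\{i\}}\big),
\]
where $i$ is uniform in $[n]$ and the $y^l$ are independent draws from $\mu$. The outcomes of the new system are the pairs $(\omega,\sigma)$. A vertex with old name $a$ and color $\kappa$ gets the new name
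\[
\psi_\sigma(a)=\begin{cases}
(\kappa;\ a,\sigma)&\text{if }\kappa\notin e,\\
(\kappa;\ y^1_\kappa,\dots,y^{i-1}_\kappa,\ a,\ y^{i+1}_\kappa,\dots,y^n_\kappa)&\text{if }\kappa\in e .
\end{cases}
\]
For each fixed $\sigma$, the map $\psi_\sigma$ is injective.

\textbf{A stage preserves (i).} Suppose that a link owned by $(\omega,\sigma)$ lies in the image of $(\omega',\sigma')$. Its two colors are distinct and intersect, so at least one of them is outside $e$. The corresponding name displays the seed, so $\sigma'=\sigma$. Inverting $\psi_\sigma$ gives an old link owned by $\omega$ that lies in the image of $\omega'$. Hence, $\omega'=\omega$.

\textbf{A stage preserves (ii).} Among three pairwise linked names, at least two have colors outside $e$. These two are linked, so they display the same seed $\sigma$. Each of the three links contains one of them, so all three owners have seed $\sigma$. Inverting $\psi_\sigma$ gives three pairwise linked old names. Their links have the same owner $\omega$, so the new links all have owner $(\omega,\sigma)$.

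\textbf{The final system satisfies (iii).} Fix independent sequences $\mathbf u,\mathbf u'$ of the same length. Since $c(\mathbf u)$ and $c(\mathbf u')$ have the same distribution, it is enough to fix a possible value $\boldsymbol\kappa$ and compare the names of $\mathbf u$ given $c(\mathbf u)=\boldsymbol\kappa$ with the names of $\mathbf u'$ given $c(\mathbf u')=\boldsymbol\kappa$. Let $e$ be the set of colors in $\boldsymbol\kappa$, and consider the stage for $e$.

The event $c(\mathbf u)=\boldsymbol\kappa$ has probability at least $1/N!$, and it implies $e\subseteq c(V)$. Conditioned on it, $Y$ has a density $f\le N!$ with respect to $\mu$. The new names of $\mathbf u$ are the columns, listed in the order $\boldsymbol\kappa$, of the array with rows $y^1,\dots,y^n$, where $y^i=Y$. This array has density $\frac1n\sum_lf(y^l)$ with respect to $\mu^n$. Its total variation distance from $\mu^n$ is
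\[
\frac12\,\Exp_{\mu^n}\Big|\frac1n\sum_{l=1}^nf(y^l)-1\Big|\le\frac12\sqrt{\frac{\mu(f^2)}n}\le\frac12\sqrt{\frac{N!}n}\le\frac\eta2 .
\]
The same holds for $\mathbf u'$, with the same $\mu$. So the two conditional distributions are within $\eta$ after this stage. Every later stage applies a map $\psi_\sigma$ to each name, where $\sigma$ is independent of all earlier randomness and has a fixed distribution. Applying the same random map to two distributions does not increase their total variation distance.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:vc}]
Suppose that $\nu+1=k+2$ instances are shattered. Some classifier is $1$ on all of them, so they lie in the domain of a single finite class. Write them as $x_i=(a_i,y_i)$, and let $h_\theta$ be that classifier. For a name $a$, let $U_a$ be the space of vectors $w\in\mathbb F_2^{\mathcal K}$ that are supported on $K_a$ and satisfy $\beta_a(w)=0$. Then
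\[
h_{\theta+w}(x_i)=1\iff w\in U_{a_i}.
\]
For each $i$, some classifier is $0$ on $x_i$ and $1$ on the others. Hence, there is a vector $w_i\notin U_{a_i}$ that belongs to $U_{a_j}$ for all $j\ne i$. In particular, $w_i\ne0$ and the names $a_i$ are distinct. Let $A$ be the set of these names, and let $A_i=A\setminus\{a_i\}$.

Let $(\omega,u)$ be any coordinate in the support of $w_i$. It lies in $K_a$ for every $a\in A_i$, so $A_i\subseteq a_\omega(\{u':u'\preceq u\})$. Since $|A_i|=k+1$, the corresponding items have at least two different depths, and any two of different depths are comparable. Thus, the links inside $A_i$ form a connected graph on $A_i$. By (i), they are all owned by $\omega$.

It follows that the links inside $A$ form a connected graph on $A$. We claim that two of these links that share a name have the same owner. If $k\ge2$, their three names lie in a common set $A_i$, and the claim follows from the previous paragraph. If $k=1$, each $A_i$ is a link, and the claim is property (ii). By connectivity, all links inside $A$ have a single owner $\omega$. Therefore, every coordinate in the support of every $w_i$ has the form $(\omega,u)$ for this $\omega$.

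Take a link inside $A$, say $a_i=a_\omega(u')$ and $a_j=a_\omega(u'')$ with $u'\prec u''$. Every coordinate $(\omega,u)$ in the support of $w_i$ lies in $K_{a_j}$, so $u\succeq u''\succ u'$. Thus, this support is contained in $K_{a_i}\setminus E_{a_i}$. It follows that $w_i\in U_{a_i}$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:close}]
Let $m$ be the sample size of the test for $\rho$ and $\Delta$. Let $\phi:\mathcal Z^{2m}\to[0,1]$ give its probability of rejecting on each input. Testability implies $\rho(Q,Q)\le\Delta$ for every $Q$, so we only need to consider distinct nodes. Fix $\theta$ and two distinct nodes $v,v'$.

The items at $v$ and $v'$ are pairwise incomparable unless one node is a prefix of the other. If, say, $v'$ begins with $(v,J)$, then every comparable pair contains an item $(v,j)$ with $j\in J$. So we can delete exactly $k$ items from each node and obtain an independent sequence $\mathbf u$ of length $2s$, where $s=M-k$. We list the items of $v$ first. Let $\zeta\in\mathcal Z^{2s}$ be the sequence of examples attached to $a_\omega(\mathbf u)$.

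Let $\Phi(\zeta)$ be the average of $\phi$ when its first $m$ arguments are taken from distinct random positions in the first half of $\zeta$, and its last $m$ arguments from distinct random positions in the second half. Let $\bar\Phi(\zeta)$ be the average of $\phi$ over $2m$ distinct random positions in all of $\zeta$.

Run the test with both distributions equal to the uniform distribution on $\zeta$. Some position is repeated with probability at most $m^2/s$, so
\[
\bar\Phi(\zeta)\le\frac13+\frac{m^2}s .
\]
Now run the test on $Q_v$ and $Q_{v'}$. The probability of drawing a deleted item or the same item twice is at most $(m^2+2mk)/M$. Hence,
\[
\rho(Q_v,Q_{v'})>\Delta\quad\Longrightarrow\quad\Phi(\zeta)\ge\frac23-\frac{m^2+2mk}M .
\]
For large $M$, the event $\rho(Q_v,Q_{v'})>\Delta$ thus implies $\Phi(\zeta)-\bar\Phi(\zeta)\ge1/4$.

Let $\tau$ be an independent, uniformly random permutation of the $2s$ positions. For fixed $\zeta$, we have $\Exp_\tau\Phi(\zeta\circ\tau)=\bar\Phi(\zeta)=\bar\Phi(\zeta\circ\tau)$. Swapping two positions changes $\Phi$ by at most $2m/s$. Therefore, the martingale that exposes $\tau(1),\dots,\tau(2s)$ has increments of size at most $2m/s$, and Azuma's inequality gives
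\[
\Pr_\tau\big(\Phi(\zeta\circ\tau)-\bar\Phi(\zeta\circ\tau)\ge1/4\big)\le\exp\big(-s/(256m^2)\big).
\]
For each fixed $\tau$, the sequence $\mathbf u\circ\tau$ is independent. By (iii), the distributions of $\zeta$ and $\zeta\circ\tau$ under a random $\omega$ are within $\eta$. We conclude that
\[
\Pr_\omega\big(\rho(Q_v,Q_{v'})>\Delta\big)\le\eta+\exp\big(-s/(256m^2)\big).
\]
We average over $\theta$ and take a union bound over the pairs of nodes. The failure probability is at most
\[
\frac1M+(M+1)^{2k(T+1)}\exp\left(-\frac{M-k}{256m^2}\right),
\]
which tends to $0$ because $m$, $k$ and $T$ do not depend on $M$.
\end{proof}

\end{document}
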